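\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\cand}{\mathtt{cand}}
\newcommand{\fini}{\mathtt{fini}}
\newcommand{\parnew}{\texttt{ParIMCENew}}

\title{Exact Bounds on the Number of Maximal Cliques\\ in a Growing Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moon and Moser determined the largest number $f(n)\approx 3^{n/3}$ of maximal cliques in a graph on $n$ vertices. An algorithm that maintains maximal cliques while edges arrive must report every set that is a maximal clique at some time. We determine how many such sets there can be when edges are only added. (1)~We give the exact maximum for every $n$ and every number of batches. With no limit on the number of batches, it is less than $7.5f(n)$, and its ratio to $f(n)$ tends to $6.936\ldots$, $7.491\ldots$ or $7.214\ldots$, according to $n \bmod 3$. (2)~The case of one batch gives the exact maximum size of the change in the set of maximal cliques, which closes a gap left by Das, Svendsen and Tirthapura. (3)~We show that the parallel algorithm of Das, Sanei-Mehri and Tirthapura for enumerating new maximal cliques makes $O(3^{n/3})$ recursive calls over an entire sequence of batches, which is worst-case optimal.
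\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the maximal cliques of a graph that grows through the addition of edges. A clique is a set of pairwise adjacent vertices, and it is maximal if no further vertex can join it. When a batch of edges arrives, some maximal cliques are formed and others are subsumed by larger ones. Das, Sanei-Mehri and Tirthapura~\cite{DST20} give parallel algorithms that enumerate this change. They evaluate the algorithms by starting with no edges, adding the edges of a network batch by batch, and measuring the cumulative runtime.

For a static graph, the worst-case output size is known exactly. It is the Moon--Moser number $f(n)\approx 3^{n/3}$~\cite{MM65}, and static algorithms are called worst-case optimal by comparison with it~\cite{TTT06,DST20}. The cumulative runtime in the dynamic setting depends on a different quantity, which counts the maximal cliques of all the intermediate graphs. This leads to the following question.

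\begin{quote}
\emph{As edges are added to a graph on $n$ vertices, exactly how many different sets can be maximal cliques at some time?}
\end{quote}

A natural guess is that the worst sequence passes through the Moon--Moser graph. This already fails for $n=6$, where that graph is $K_{3,3}$. The best sequence of complete multipartite graphs through $K_{3,3}$ has $6+9+6+4+2+1=28$ maximal cliques. The sequence through $K_{4,2}$ and $K_{2,2,2}$ has $6+8+8+4+2+1=29$, and we show that no sequence of graphs has more.

\subsection{Our Contributions}

All bounds below are for a fixed vertex set to which edges are only added. Table~\ref{tab:summary} summarizes them.

\medskip
\noindent\textbf{Reduction to Complete Multipartite Graphs:}
Any nested sequence of graphs can be replaced by an equally long nested sequence of complete multipartite graphs with at least as many distinct maximal cliques (Theorem~\ref{thm:sym}). This remains true when cliques are given nonnegative weights that depend on their size. In particular, a whole sequence has no more maximal cliques of a given size than a single Tur\'an graph.

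\medskip
\noindent\textbf{Exact Number of Maximal Cliques:}
For all $n$ and $s$, we determine the maximum number of distinct maximal cliques in $s$ nested graphs on $n$ vertices (Theorem~\ref{thm:exact}). It is the largest of about $n/6$ explicit sums. When $s$ is unrestricted, the maximum $F(n)$ equals $(\kappa-o(1))f(n)$, where $\kappa$ is one of three explicit constants. We also obtain the exact maximum number of cliques per vertex, $F(d)+1$, in the limit of large graphs of degeneracy at most $d$.

\medskip
\noindent\textbf{Exact Size of Change:}
Das, Svendsen and Tirthapura~\cite{DST19} determined the largest change that one batch can cause when $n\equiv 1 \pmod 3$, and left a gap for the other two residues. We show that their lower bounds are the true values for $n\ge4$ (Corollary~\ref{cor:batch}).

\medskip
\noindent\textbf{Total Work of Incremental Enumeration:}
The algorithm \parnew{} of~\cite{DST20} runs a backtracking search for every added edge. We show that all these searches together make $O(3^{n/3})$ recursive calls, however the edges are batched and ordered (Theorem~\ref{thm:work}). This is the order of a single static search in the worst case. The result concerns new cliques, and does not cover the separate routine for subsumed cliques.

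\begin{table}[ht]
\centering
\caption{Summary of worst-case bounds under edge additions.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Quantity} & \textbf{From prior work} & \textbf{This work}\\ \hline\hline
All maximal cliques & $O(n^2 3^{n/3})$, by \cite{MM65} & exactly $F(n)<7.5f(n)$\\ \hline
The same, degeneracy $d$ & $O(nd^2 3^{d/3})$ \cite{M26} & $(n-d)(F(d)+1)$, up to $+F(d)$\\ \hline
One batch, $n\equiv 0 \pmod 3$ & in $[\frac{16}{9}f(n),\,2f(n))$ \cite{DST19} & $\frac{16}{9}f(n)$\\ \hline
One batch, $n\equiv 2 \pmod 3$ & in $[\frac{11}{6}f(n),\,2f(n))$ \cite{DST19} & $\frac{11}{6}f(n)$\\ \hline
All calls of \parnew & $O(n^2 3^{n/3})$, by \cite{TTT06} & $\Theta(3^{n/3})$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Roadmap.}
Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} fixes notation. We prove the reduction in Section~\ref{sec:sym}, the exact bounds in Section~\ref{sec:exact}, and the bound on work in Section~\ref{sec:work}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:greedy} contains one deferred proof.

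\section{Related Work}
\label{sec:related}

We first discuss bounds for a single graph, and then work on graphs that change.

\medskip
\noindent\textbf{Static Graphs:}
Moon and Moser~\cite{MM65} determined $f(n)$. Byskov~\cite{B04} gave the tight bound for maximal cliques of a given size, and Eppstein et al.~\cite{ELS10} gave it for graphs of given degeneracy. Tomita et al.~\cite{TTT06} showed that backtracking with pivoting takes $O(3^{n/3})$ time.

We borrow two ideas from the static setting. The first is to replace a vertex by a copy of a non-adjacent vertex. This is Zykov's symmetrization~\cite{Z49}, which also underlies~\cite{MM65} and which Bollob\'as~\cite{B76} used for weighted sums of clique counts. What is new here is a way to apply it to all the graphs of a nested sequence. The second is to measure how close a graph is to being extremal by its largest induced Moon--Moser subgraph. This comes from the stability results of Kahn and Park~\cite{KP20} and of Palmer and Patk\'os~\cite{PP23}, and we adapt it to search trees with excluded edges.

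\medskip
\noindent\textbf{Dynamic Graphs:}
The closest prior result is Theorem~3 of Das et al.~\cite{DST19}, which concerns a single batch and is quoted in Table~\ref{tab:summary}. That paper also gives the sequential algorithm that is parallelized in~\cite{DST20}.

Manoussakis~\cite{M26} shows that a link stream with $T$ distinct end times and instantaneous degeneracy $d$ has $O(nTd^2 3^{d/3})$ maximal cliques. A growing graph is the case $T=1$. Beers and Botnan~\cite{BB25} study extremal questions for nested graphs in which the objects counted are homology classes of the clique complex.

\section{Preliminaries}
\label{sec:prelim}

All graphs are simple and undirected, on a vertex set $V$ of size $n$. We write $\Gamma_G(v)$ for the set of neighbors of $v$, and $\C(G)$ for the set of maximal cliques of $G$. An isolated vertex is a maximal clique. Two vertices are \emph{twins} if they have the same neighbors, so twins are never adjacent. For $n\ge 2$, the maximum of $|\C(G)|$ is $f(n)=2^a3^b$, where $2a+3b=n$ and $a\in\{0,1,2\}$~\cite{MM65}.

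\medskip
\noindent\textbf{Streams:}
A \emph{stream} of length $s$ is a sequence $\GG$ of graphs $G_1\subseteq\dots\subseteq G_s$ on $V$. It represents an initial graph followed by $s-1$ batches. Let
\[
\C(\GG)=\C(G_1)\cup\dots\cup\C(G_s).
\]
Let $F_s(n)$ be the maximum of $|\C(\GG)|$ over streams of length $s$, and let $F(n)=\max_s F_s(n)$. Inserting more graphs into a stream cannot shrink $\C(\GG)$. Hence $F(n)$ is also the maximum over streams that start with no edges and add one edge at a time. The \emph{size of change} from $G_i$ to $G_{i+1}$ is the size of the symmetric difference of $\C(G_i)$ and $\C(G_{i+1})$.

\medskip
\noindent\textbf{Partitions and Chains:}
For a partition $P$ of $V$, let $K(P)$ be the complete multipartite graph with parts $P$, and let $\pi(P)$ be the product of the sizes of the parts. The graph $K(P)$ has $\pi(P)$ maximal cliques, all of size $|P|$. We have $K(P)\subseteq K(P')$ exactly when $P'$ refines $P$.

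A \emph{chain} is a sequence of $n$ partitions that starts with the partition into singletons and merges two parts at each step. Merging parts of sizes $x$ and $y$ multiplies $\pi$ by $1/x+1/y$, which we call the \emph{factor} of the merge. Read backwards, a chain gives a stream from the edgeless graph to the complete graph.

\medskip
\noindent\textbf{Algorithm \parnew:}
Let $G$ be the graph after a batch $e_1,\dots,e_\rho$ has been added. For every $e_j=uv$, in parallel, \parnew~\cite{DST20} runs Algorithm~\ref{alg:search} with
\[
K=\{u,v\},\quad \cand=\Gamma_G(u)\cap\Gamma_G(v),\quad \fini=\emptyset,\quad \E=\{e_1,\dots,e_{j-1}\}.
\]
The \emph{work} is the total number of operations, with adjacency and membership tests at unit cost.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\texttt{Search}(K,\cand,\fini)$, called \texttt{ParTTTExcludeEdges} in~\cite{DST20}}
\label{alg:search}
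\lIf{$\cand=\fini=\emptyset$}{output $K$ and return}
Choose a pivot $p\in\cand\cup\fini$ that maximizes $|\cand\cap\Gamma_G(p)|$\;
Let $q_1,\dots,q_k$ be the vertices of $\cand\setminus\Gamma_G(p)$\;
\For{each $i$, in parallel, such that no edge of $\E$ joins $q_i$ to $K$}{
  $D\gets\{q_1,\dots,q_{i-1}\}$\;
  $\texttt{Search}\big(K\cup\{q_i\},\ (\cand\setminus D)\cap\Gamma_G(q_i),\ (\fini\cup D)\cap\Gamma_G(q_i)\big)$\;
}
\end{algorithm}

\section{Reduction to Complete Multipartite Graphs}
\label{sec:sym}

In this section, we show that it is enough to consider streams of complete multipartite graphs. Symmetrizing each graph separately could destroy the nesting, and could make distinct cliques coincide. We therefore work backwards from the last graph. Two vertices that are non-adjacent in the last unprocessed graph are non-adjacent in all earlier graphs, so one of them can copy the entire history of the other.

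Fix nonnegative weights $w_1,\dots,w_n$. The weight of a family $\mathcal{F}$ of cliques is $w(\mathcal{F})=\sum_{K\in\mathcal{F}}w_{|K|}$.

\begin{theorem}
\label{thm:sym}
For every stream $\GG$ there is a stream $\GG'$ of complete multipartite graphs, with the same length and vertex set, such that $w(\C(\GG'))\ge w(\C(\GG))$.
\end{theorem}

\begin{proof}
We modify the stream in steps. We maintain an index $t$ and a partition $P$ with two properties:
\begin{itemize}
\item[(i)] each of $G_{t+1},\dots,G_s$ is complete multipartite and contains $K(P)$;
\item[(ii)] in each of $G_1,\dots,G_t$, vertices in the same part of $P$ are twins.
\end{itemize}
Initially $t=s$ and $P$ consists of singletons. Each step decreases $t+|P|$ without decreasing the weight, and we stop when $t=0$.

By (ii), $G_t\subseteq K(P)$. If $G_t=K(P)$, we decrease $t$ by one, and both properties still hold. Otherwise, by (ii), there are two parts $U$ and $W$ with no edge between them in $G_t$. Then $U\cup W$ is independent in all of $G_1,\dots,G_t$.

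Let $\mathcal{F}=\C(G_1)\cup\dots\cup\C(G_t)$. Each member of $\mathcal{F}$ has at most one vertex in $U\cup W$. Let $\alpha_0$ be the weight of the members that avoid $U\cup W$. Let $\alpha_U$ be the weight of those containing a given vertex of $U$, which by (ii) does not depend on the vertex, and define $\alpha_W$ likewise. Then
\[
w(\mathcal{F})=\alpha_0+|U|\,\alpha_U+|W|\,\alpha_W .
\]
Assume without loss of generality that $\alpha_U\ge\alpha_W$, and fix $u\in U$. For every $i\le t$, change the neighborhood of each vertex of $W$ in $G_i$ to $\Gamma_{G_i}(u)$. Let $P'$ be $P$ with $U$ and $W$ merged.

The first $t$ graphs are still nested. They satisfy (ii) for $P'$, because $\Gamma_{G_i}(u)$ is a union of parts other than $U$ and $W$. In particular they lie in $K(P')\subseteq K(P)$. So the whole sequence is still a stream, and (i) holds for $P'$.

Next, we compare weights. Let $i\le t$, and let $K$ be a maximal clique of the old $G_i$ that avoids $W$. It is still a clique, and no vertex outside $W$ extends it. If a vertex of $W$ extended it, we would have $K\subseteq\Gamma_{G_i}(u)$, and $u$ would have extended it before. So $K$ is still maximal.

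Thus the new family $\mathcal{F}'$ of the first $t$ graphs contains every member of $\mathcal{F}$ that avoids $W$. The vertices of $W$ are now twins of $u$ in these graphs, so
\[
w(\mathcal{F}')\ge\alpha_0+(|U|+|W|)\,\alpha_U\ge w(\mathcal{F}).
\]

Finally, every member of $\mathcal{F}$ or $\mathcal{F}'$ has at most one vertex in each part of $P'$, and so has size less than $|P|$. By (i), every maximal clique of $G_{t+1},\dots,G_s$ has size at least $|P|$. These later cliques are unchanged, and none of them is in $\mathcal{F}$ or $\mathcal{F}'$. Hence the total weight has not decreased.
\end{proof}

Different graphs in a stream of complete multipartite graphs have different numbers of parts, so their maximal cliques have different sizes. Putting all the weight on one size extends the bound of Byskov~\cite{B04} from a graph to a stream.

\begin{corollary}
\label{cor:turan}
Let $1\le k\le n$ and $r=n \bmod k$. In any stream $\GG$, the number of members of $\C(\GG)$ of size $k$ is at most $\lceil n/k\rceil^{r}\lfloor n/k\rfloor^{k-r}$. The balanced complete $k$-partite graph attains this bound.
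\end{corollary}

\section{Exact Number of Maximal Cliques in a Stream}
\label{sec:exact}

Balanced partitions into different numbers of parts need not refine one another, so summing Corollary~\ref{cor:turan} over $k$ does not give $F(n)$. In this section, we find the best chain and then derive the consequences.

\subsection{Optimal Chains}

Let $a,b\ge0$ be integers with $2a+3b=n$. The \emph{standard chain} $S(a,b)$ has three stages.
\begin{enumerate}
\item Merge two singletons, $a+b$ times.
\item Merge a singleton with a pair, $b$ times. This leaves $a$ pairs and $b$ triples.
\item Merge two smallest parts, until one part remains.
\end{enumerate}
For example, the products along $S(3,1)$ are $1,2,4,8,16,24,24,20,9$. We justify the first two stages in Lemma~\ref{lem:normal} and the third in Lemma~\ref{lem:greedy}.

\begin{lemma}
\label{lem:normal}
Let $n\ge2$. Any chain can be replaced, without decreasing the product at any position, by a chain with the following property. All merges that involve a singleton come first, and they end in a partition whose parts have size $2$ or $3$.
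\end{lemma}

\begin{proof}
We use two modifications. Each increases some product and decreases none, so they can be applied only finitely often.

First, suppose that a merge of two non-singletons $A$ and $B$ is followed directly by a merge of a singleton $\{v\}$ with a part $C$. If $C\ne A\cup B$, exchange the two merges. If $C=A\cup B$, merge $A$ with $\{v\}$ and then with $B$. Only the partition between the two merges changes. The factor leading to it was at most $1$, and is now greater than $1$.

Next, suppose that all merges involving a singleton come first, and that they produce a part of size at least $4$. Then some pair $A$ absorbs a singleton $\{u\}$, and later $A\cup\{u\}$ absorbs a singleton $\{v\}$. Instead, merge $\{u\}$ with $\{v\}$ at the first of these steps, and $A$ with $\{u,v\}$ at the second. The products in between are multiplied by $(2\cdot2)/(3\cdot1)>1$, and the others do not change.

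A chain to which neither modification applies has the required property.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $Q$ be a partition with no singletons, and let $0\le\ell<|Q|$. Among all sequences of $\ell$ merges starting from $Q$, the sum of the $\ell$ resulting products is maximized by always merging two smallest parts.
\end{lemma}

This is the rule of Huffman coding, with a different objective. It does not maximize every product separately: from six triples it reaches sizes $(12,6)$, although $(9,9)$ is also reachable. We prove the lemma in Appendix~\ref{app:greedy} by showing that the immediate gain outweighs all later losses.

\begin{theorem}
\label{thm:exact}
For $n\ge2$ and $1\le s\le n$,
\[
F_s(n)=\max_{2a+3b=n}\ \big(\text{sum of the $s$ largest products along } S(a,b)\big).
\]
For $s\ge n$, we have $F_s(n)=F_n(n)=F(n)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sym} with unit weights, $F_s(n)$ is attained by a stream of complete multipartite graphs. Its distinct partitions are ordered by refinement, so they belong to a common chain, and their families of maximal cliques are disjoint. Conversely, any $s$ partitions from a chain give a stream. Hence $F_s(n)$ is the maximum, over all chains, of the sum of the $\min\{s,n\}$ largest products.

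Take an optimal chain with the property in Lemma~\ref{lem:normal}. Let $Q$ be its first partition without singletons, with $a$ pairs and $b$ triples. The products increase up to $Q$ and do not increase after it. So we may take the largest products to be $\pi(Q)$, some number $h$ of products just before it, and some number $\ell$ just after it.

The merges before $Q$ consist of $a+b$ with factor $2$ and $b$ with factor $3/2$. Placing those with factor $2$ first, as $S(a,b)$ does, maximizes each of the $h$ earlier products. By Lemma~\ref{lem:greedy}, $S(a,b)$ also maximizes the sum of the $\ell$ later products.
\end{proof}

The case $s=1$ is the theorem of Moon and Moser. Table~\ref{tab:values} lists small values.

\begin{table}[ht]
\centering
\caption{Values given by Theorem~\ref{thm:exact}.}
\label{tab:values}
\begin{tabular}{l|rrrrrrrrr}
$n$ & 2&3&4&5&6&7&8&9&10\\ \hline
One graph, $f(n)$ & 2&3&4&6&9&12&18&27&36\\
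One batch, $F_2(n)$ & 3&5&8&11&16&24&33&48&72\\
Any stream, $F(n)$ & 3&6&11&18&29&46&71&108&161
\end{tabular}
\end{table}

\subsection{Any Number of Batches}

\begin{corollary}
\label{cor:constant}
For all $n\ge2$ we have $F(n)<\kappa f(n)$, and $F(n)=(\kappa-o(1))f(n)$ as $n\to\infty$, where
\[
\kappa=\begin{cases}
\frac{25}{2}\,(8/9)^5=6.936\ldots & \text{if } n\equiv0\pmod 3,\\[2pt]
12\,(8/9)^4=7.491\ldots & \text{if } n\equiv1\pmod 3,\\[2pt]
13\,(8/9)^5=7.214\ldots & \text{if } n\equiv2\pmod 3.
\end{cases}
\]
\end{corollary}

\begin{proof}
We sum the products along $S(a,b)$ in units of $\pi(Q)=2^a3^b$, where $Q$ is the partition at the end of the second stage. Each step backwards from $Q$ multiplies the product by at most $2/3$, so the products before $Q$ sum to less than $2$.

After $Q$ there are $\lfloor a/2\rfloor$ merges of two pairs, each with factor $1$. If $a$ is odd, the next merge has factor at most $5/6$. All remaining merges have factor at most $2/3$. So $Q$ and its successors contribute at most $1+a/2+2$ for even $a$, and at most $1+(a-1)/2+5/2$ for odd $a$. In both cases the sum over the whole chain is less than
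\[
g(a)=(5+a/2)\,2^a\,3^{(n-2a)/3}.
\]

For fixed $a$ and large $b$, the $b$ backward steps nearest to $Q$ have ratio exactly $2/3$. The leftover pair, if any, is merged with factor exactly $5/6$, and at least $\lfloor (b-1)/2\rfloor$ merges with factor $2/3$ follow. So the sum is $(1-o(1))g(a)$.

The admissible values of $a$ satisfy $a\equiv 2n\pmod 3$, and
\[
\frac{g(a+3)}{g(a)}=\frac{8(a+13)}{9(a+10)}.
\]
This ratio is greater than $1$ for $a<14$, equal to $1$ for $a=14$, and less than $1$ for $a>14$. For $n\equiv0,1,2$, the maximum of $g$ over the residue class is therefore at $a=15,14,16$ respectively. Its value is $\kappa f(n)$.
\end{proof}

For large $n$, an optimal standard chain thus has between $14$ and $17$ pairs, whereas the Moon--Moser graph has at most two. The extra pairs lower the largest product, but each merge of two pairs repeats that product.

\subsection{Size of Change}

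\begin{corollary}
\label{cor:batch}
For $n\ge4$, the maximum size of change caused by adding one batch of edges to a graph on $n$ vertices is $\frac{16}{9}f(n)$, $2f(n)$ or $\frac{11}{6}f(n)$, for $n\equiv0,1,2\pmod3$ respectively. The maximum cumulative size of change of a stream that starts with no edges is $2F(n)-n-1$.
\end{corollary}

\begin{proof}
The change due to one batch is at most $F_2(n)$. This bound is attained, because two partitions of a chain give disjoint families of maximal cliques. The two largest products along $S(a,b)$ sum to $2^a3^b$ times $5/3$ if $a=0$, times $11/6$ if $a=1$, and times $2$ if $a\ge2$. Increasing $a$ by $3$ multiplies $2^a3^b$ by $8/9$. So $F_2(n)/f(n)$ is $\max\{5/3,16/9\}$, $2$ and $\max\{11/6,16/9\}$ in the three cases.

For the second claim, note that a subsumed clique never becomes maximal again. So each member of $\C(\GG)\setminus\C(G_1)$ is formed once, and each member of $\C(\GG)\setminus\C(G_s)$ is subsumed once. The cumulative change is $2|\C(\GG)|-n-|\C(G_s)|\le 2F(n)-n-1$, with equality for an optimal chain.
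\end{proof}

\subsection{Sparse Graphs}

A graph has degeneracy at most $d$ if its vertices can be ordered so that each has at most $d$ later neighbors. We combine Theorem~\ref{thm:exact} with the per-vertex decomposition of~\cite{ELS10}.

\begin{corollary}
\label{cor:sparse}
Let $n>d\ge1$. Over streams whose last graph has degeneracy at most $d$, the maximum of $|\C(\GG)|$ lies between $(n-d)(F(d)+1)+d$ and $(n-d)(F(d)+1)+F(d)$.
\end{corollary}

\begin{proof}
Fix such an order for $G_s$, and let $N$ be the set of later neighbors of a vertex $v$. Let $L_i$ be the graph on $N$ in which $xy$ is an edge when $vxy$ is a triangle of $G_i$. These graphs form a stream on at most $d$ vertices.

If $K\in\C(G_i)$ has first vertex $v$ and $K\neq\{v\}$, then $K\setminus\{v\}\in\C(L_i)$, since a vertex extending it in $L_i$ would extend $K$ in $G_i$. Adding an isolated vertex shows that $F$ is increasing, so at most $F(d)+1$ members of $\C(\GG)$ have first vertex $v$. We use this for the first $n-d$ vertices. The remaining members are maximal cliques of the stream induced on the last $d$ vertices, and there are at most $F(d)$ of them.

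For the lower bound, start with no edges, join $d$ vertices to all the other $n-d$, and then run an optimal stream on those $d$ vertices. This gives $n+(n-d)F(d)$ maximal cliques.
\end{proof}

\subsection{Deletion of Edges}

By reversing time, the bounds on the number of maximal cliques also hold when edges are only deleted. They fail when both kinds of update occur, even if each pair of vertices is updated at most once.

To see this, let $6$ divide $n$, and start with $K(P)$, where $P$ consists of triples. In each of $n/6$ steps, replace two unused triples $\{1,2,3\},\{4,5,6\}$ by $\{1,2,4\},\{3,5,6\}$. After the step, a fraction $4/9$ of the maximal cliques contain one of the new edges $13,23,45,46$, and so have never been cliques before. The total is $(1+2n/27)\,3^{n/3}$.

\section{Total Work of Enumerating New Maximal Cliques}
\label{sec:work}

The bounds above limit the output of \parnew, but not its work, since a branch of the search may output nothing. In this section, we first bound the cost of one search by a potential. We then show that the edges whose searches have nearly the largest possible potential are covered by few vertices.

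Consider a call of Algorithm~\ref{alg:search} with graph $G$ and excluded edges $\E\subseteq E(G)$. A vertex of $\cand$ is \emph{blocked} if an edge of $\E$ joins it to $K$, and \emph{free} otherwise. A \emph{frame} is a collection of disjoint triples of free vertices such that each triple is independent in $G$, and any two vertices in different triples are joined by an edge of $E(G)\setminus\E$. Let $\tau$ be the largest number of triples in a frame. Set
\[
\beta=1.44,\qquad \theta=\sqrt2/\beta,\qquad \sigma=3/\beta^3 .
\]
Then $1/\beta<\theta<1<\sigma$, and $2+\theta<2.983<\beta^3$. The \emph{potential} of the call is
\[
\psi=\sigma^{\tau}\cdot\beta^{\,\#\text{free}}\cdot(\sqrt2)^{\,\#\text{blocked}}\ \ge\ 2^{|\cand|/2}.
\]

\begin{lemma}
\label{lem:potential}
The potentials of the children of a call sum to at most the potential of the call. Consequently, the sum of $|\cand|+1$ over all calls of a search is $O(\psi)$, where $\psi$ is the potential of its first call.
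\end{lemma}

\begin{proof}
Let the call have potential $\psi$. The child for $q_i$ loses the candidates
\[
R_i=(\cand\setminus\Gamma_G(q_i))\cup\{q_1,\dots,q_{i-1}\}.
\]
By the choice of pivot, $|\cand\setminus\Gamma_G(q_i)|\ge k$. Blocked vertices stay blocked, and a frame of a child is a frame of its parent. So this child has potential at most $2^{-|R_i|/2}\psi\le2^{-k/2}\psi$.

If $k\ne3$, the first claim follows from $k2^{-k/2}\le1$. Let $k=3$. If there are at most two children, or if some $|R_i|\ge4$, it follows from $2\cdot2^{-3/2}+2^{-2}<1$.

In the remaining case, the vertices of $T=\{q_1,q_2,q_3\}$ are free, and each $R_i$ has size $3$ and equals $\cand\setminus\Gamma_G(q_i)$. Then $q_i$ is non-adjacent to $q_1,\dots,q_{i-1}$. So $T$ is independent, every $R_i$ equals $T$, and $T$ is completely joined to $\cand\setminus T$. There are two possibilities.
\begin{itemize}
\item An edge of $\E$ joins $T$ to a free vertex. That vertex becomes blocked in some child, so the sum is at most $(2+\theta)\beta^{-3}\psi<\psi$.
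\item There is no such edge. Then adding $T$ to a frame of a child gives a frame of the parent, so each child has potential at most $\sigma^{-1}\beta^{-3}\psi=\psi/3$.
\end{itemize}

For the second claim, note that $|\cand|$ strictly decreases from a call to its children. So among the calls with $|\cand|=c$, none is an ancestor of another, and their potentials sum to at most that of the first call. There are thus at most $2^{-c/2}\psi$ of them, and $\sum_c(c+1)2^{-c/2}$ converges.
\end{proof}

Now fix an initial graph and a sequence of batches. For an added edge $e$, let $\psi_e$ and $\tau_e$ refer to the first call of its search, and let $r_e=n-3\tau_e$.

\begin{lemma}
\label{lem:cover}
For each $r$, there is a set of at most $4r$ vertices that contains an endpoint of every added edge $e$ with $r_e=r$.
\end{lemma}

\begin{proof}
Consider the first batch that contains such an edge, and let $e$ be the last such edge in that batch. Let $e'$ be the last such edge overall. Let $G\subseteq G'$ be the graphs after the batches of $e$ and $e'$. Take a largest frame for the first call of each of the two searches, and let $Y$ be the vertex set of the frame for $e$.

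Let $Z$ be the union of those triples in the frame for $e'$ that lie inside $Y$. Each frame misses $r$ vertices. So at most $r$ triples are discarded, and $|V\setminus Z|\le r+3r$.

Each triple of $Z$ is independent in $G'$, hence in $G$, and so is a triple of the frame for $e$. Therefore $G$ and $G'$ induce the same graph on $Z$, and no edge of $E(G')\setminus E(G)$ lies inside $Z$. The other edges to be covered are $e$ and edges that precede it in its batch. The endpoints of $e$ are not in $Y$. The preceding edges are excluded in the search for $e$, so none lies inside $Y$. Hence $V\setminus Z$ is the required set.
\end{proof}

\begin{theorem}
\label{thm:work}
For any initial graph on $n$ vertices and any sequence of batches of added edges, \parnew{} makes $O(3^{n/3})$ recursive calls in total. Its total work, including writing out all new maximal cliques, is $O(n3^{n/3})$. Both bounds are tight, and the work is worst-case optimal for algorithms that write out each new clique.
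\end{theorem}

\begin{proof}
Let $u$ be an endpoint of an added edge $e$. Let $x(u,e)$ be the number of non-neighbors of $u$ after the batch of $e$. Let $y(u,e)$ be the number of edges at $u$ that precede $e$ in that batch. At least $x(u,e)+y(u,e)$ vertices are not free candidates in the first call for $e$. Each contributes a factor $1$ or $\sqrt2$ to $\psi_e$, which is at most $\theta\beta$. Hence
\[
\psi_e\le\sigma^{\tau_e}\beta^n\,\theta^{\,x(u,e)+y(u,e)}=3^{n/3}\,\sigma^{-r_e/3}\,\theta^{\,x(u,e)+y(u,e)} .
\]

For fixed $u$, the pair $(x(u,e),y(u,e))$ determines $e$. Indeed, $x$ decreases with every batch that has an edge at $u$, and $y$ distinguishes the edges at $u$ within a batch. So the sum of $\theta^{x+y}$ over all added edges at $u$ is at most $(1-\theta)^{-2}$. Charging each edge to an endpoint in the set given by Lemma~\ref{lem:cover}, we get
\[
\sum_e\psi_e\ \le\ \frac{3^{n/3}}{(1-\theta)^2}\sum_{r\ge0}4r\,\sigma^{-r/3}\ =\ O(3^{n/3}).
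\]

By Lemma~\ref{lem:potential}, the sum of $|\cand|+1$ over all calls is $O(3^{n/3})$. A call takes $O(n(|\cand|+1))$ work to choose its pivot, test and prepare its children, and write its output. Setting up the searches takes $O(n^2)$ work per edge, and $O(n^4)$ in total. This proves the upper bounds.

For the lower bounds, build the Moon--Moser graph from the edgeless graph. This creates $\Omega(3^{n/3})$ new maximal cliques of size $\Omega(n)$, and each is output by a separate call.
\end{proof}

The constant given by this proof is very large. The theorem describes the order of growth and does not predict runtimes in practice.

\section{Conclusion}
\label{sec:conclusion}

We determined the maximum number of distinct maximal cliques of a growing graph, for every number of vertices and batches. A whole stream has fewer than $7.5$ times as many as the worst single graph. The same theorem gives the exact maximum change due to one batch. We also showed that the total work of \parnew{} over a stream is worst-case optimal.

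We leave two questions: (1)~What is the exact additive term in Corollary~\ref{cor:sparse}? (2)~Given a graph and a batch, in which order should the edges be added, one at a time, to create the fewest maximal cliques?

\appendix

\section{Proof of Optimality of Merging the Two Smallest Parts}
\label{app:greedy}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Call a merge \emph{greedy} if it joins two smallest parts. Ties do not affect the resulting sizes, and we name parts by their sizes. Suppose that an optimal sequence has a merge that is not greedy, and consider the last such merge. We will not alter anything before it, so we may assume that it is the first merge. Let $p_1,p_2,\dots$ be the products after the first, second, and later merges.

The first merge joins parts $c\le y$. Let $x$ be a smallest other part. Then $x<y$, and all sizes are at least $2$. A second merge, if there is one, is greedy, so we may take it to involve $x$.

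Suppose that there is no second merge, or that it joins $x$ with $c+y$. Merge $c$ with $x$ first, and then with $y$ if there is a second merge. This increases $p_1$, since $(c+x)y>(c+y)x$, and changes no other product. This contradicts optimality.

So the second merge joins $x$ with another original part $z\ge x$, and after it every part has size at least $z$. If $z=2$, exchanging the first two merges raises the first factor from $1/c+1/y<1$ to $1$ and changes only $p_1$, which is again a contradiction. Hence $z\ge3$.

Now exchange the roles of the parts $x$ and $y$ throughout the sequence. Let $\Pi$ be the product of the original parts other than $c,x,y,z$, so that $p_2=(c+y)(x+z)\Pi$. We measure gains and losses in units of $y-x>0$.

\medskip
\noindent\textbf{Gain.}
The product $p_1$ changes from $(c+y)xz\Pi$ to $(c+x)yz\Pi$. This is a gain of $cz\Pi\ge2z\Pi$.

\medskip
\noindent\textbf{Losses.}
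For $i\ge2$, the product $p_i$ is unchanged if $x$ and $y$ lie in the same part. Otherwise they lie in parts of sizes $X+x$ and $Y+y$, with $Y\ge c$. These sizes become $X+y$ and $Y+x$, so the loss is
\begin{equation}
\label{eq:loss}
\frac{(X-Y)\,p_i}{(X+x)(Y+y)}\ \le\ \frac{p_i}{c+y}.
\end{equation}

Let $j\ge2$ be the last position at which both $x+z$ and $c+y$ are still parts, and let $\gamma=2/z$. Every merge after the second has factor at most $\gamma$. For $2\le i\le j$ we have $X=z$ and $Y=c\ge2$, so the loss at position $i$ is at most $(z-2)\gamma^{i-2}\Pi$. These losses sum to at most
\begin{equation}
\label{eq:early}
z(1-\gamma^{j-1})\,\Pi .
\end{equation}

Merge $j+1$, if it exists, involves $x+z$ or $c+y$, and both are at least $x+3$. Its factor is therefore at most $1/z+1/(x+3)$. Since it is greedy, all parts after it have size at least $x+3$, and all later factors are at most $2/(x+3)$. By \eqref{eq:loss}, the losses after position $j$ sum to at most
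\begin{equation}
\label{eq:late}
\frac{p_j}{c+y}\left(\frac1z+\frac1{x+3}\right)\frac{x+3}{x+1}
\ \le\ \frac{(x+z)(x+z+3)}{z(x+1)}\,\gamma^{j-2}\,\Pi
\ <\ (z+2)\,\gamma^{j-2}\,\Pi .
\end{equation}

The last step uses $(x+z)(x+z+3)<z(z+2)(x+1)$ for $2\le x\le z$. The left side is convex in $x$ and the right side is linear, so it is enough to check the endpoints. At $x=2$ the inequality reads $z+5<3z$, and at $x=z$ it reads $z^2-z-4>0$. Both hold for $z\ge3$.

Adding \eqref{eq:early} and \eqref{eq:late}, and using $z\gamma=2$, the total loss is less than $z(1+\gamma^{j-2})\Pi\le2z\Pi$. So the gain exceeds the total loss, which contradicts optimality.
\end{proof}

\end{document}
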